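# Finite-Time Analysis and Throughput Optimality of Multi-Timescale Queue-Based CSMA without Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

In queue-based carrier-sense multiple access (CSMA), a wireless node competes for the channel with a fugacity $w(x)$ that increases with its backlog $x$. Proofs of throughput optimality on general interference graphs have needed two restrictions: nodes use information about other queues, and $w$ grows more slowly than every power. Rajagopalan, Shah and Shin conjectured in 2009 that the first is unnecessary. We prove their conjecture. We also show that, on every graph, the purely local rule $w(x)=(1+x)^a$ is throughput optimal for all sufficiently small $a>0$, with a threshold that does not depend on the load. Its mean backlog is polynomial in the inverse distance to capacity. Conversely, every $a>0$ fails on a graph with $2\lceil 1/a\rceil+3$ nodes. The proof treats each queue as a Lagrange multiplier running on its own timescale.

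## 1 Introduction

Wireless transmitters that interfere with one another must take turns, so the active nodes form an independent set of an interference graph. A scheduling rule is *throughput optimal* if it keeps the queues stable for all arrival rates in the interior of the capacity region. The MaxWeight rule of Tassiulas and Ephremides (1992) has this property, but it needs a central controller.

Queue-based CSMA is a simple distributed alternative. At random times, a node that hears no active neighbour decides whether to transmit, with odds $w=e^{f}$ evaluated at its backlog. Rajagopalan, Shah and Shin (2009) proved throughput optimality for $f(x)=\log\log(x+e)$, after giving every weight a floor determined by the longest queue in the network. They conjectured that the floor can be removed. A second question concerns polynomial fugacities, which are attractive because slowly growing ones cause very long delays. To our knowledge, no polynomial rule has been proved throughput optimal on general graphs, with or without a floor.

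**Table 1: Stability results for queue-based CSMA.** The models differ in minor details.

| Reference | Fugacity | Information used | Graphs | Result |
|---|---|---|---|---|
| Rajagopalan et al. (2009); Shah and Shin (2012) | $\log x$ | own and longest queue | all | throughput optimal |
| Ghaderi and Srikant (2010) | $x^{o(1)}$ | own and longest queue | all | throughput optimal |
| Shah et al. (2011) | $\log x$ | own queue, learned weights of neighbours | all | throughput optimal |
| Ghaderi et al. (2014) | $x^a$, $a>1$ | own queue | one, with 6 nodes | unstable |
| **This paper** | $x^{o(1)}$ | own queue | all | throughput optimal |
| **This paper** | $x^a$, $0<a<a_N$ | own queue | all with $N$ nodes | throughput optimal, polynomial backlog |
| **This paper** | $x^a$, any $a>0$ | own queue | one, with $2\lceil1/a\rceil+3$ nodes | unstable |

The weights are Lagrange multipliers for long-run average constraints, and a longer queue is a slower multiplier. We build on the analysis of three-timescale constrained actor-critic by Panda and Bhatnagar (2024). Their potential for the actor depends on a slower multiplier that is never required to converge, and this dependence costs only the ratio of the two step sizes. We apply that idea to $N$ multipliers whose order keeps changing. Each queue receives a price that may depend on longer queues but not on shorter ones. This freedom lets us round the prices so that every nearly optimal schedule becomes exactly optimal.

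The paper makes four contributions.

*(a)* We prove the conjecture of Rajagopalan, Shah and Shin. The result holds for every smooth, nondecreasing, unbounded $f$ with $xf'(x)\to0$.

*(b)* We prove that $w(x)=(1+x)^a$ is throughput optimal on all $N$-node graphs when $0<a<a_N$, for an explicit $a_N$.

*(c)* For these polynomial rules, we bound the mean backlog at load $1-\epsilon$ by a power of $1/\epsilon$. No subpolynomial local rule has such a bound.

*(d)* We show that the exponent must depend on the graph.

**Notation.** For $q\in\mathbb R_+^N$, write $|q|=\sum_iq_i$ and $f(q)=(f(q_i))_i$. The unit vectors are $e_i$, and $s\wedge t=\min(s,t)$. The constants $C$, $c>0$, and those in $O(\cdot)$, depend only on $N$ and $f$. So does the meaning of "large".

## 2 Related Work

Jiang and Walrand (2010) interpreted CSMA weights as Lagrange multipliers. Jiang et al. (2010) proved convergence using prescribed step sizes and update intervals. Ni, Tan and Srikant (2012) analysed a queue-based rule under the assumption that the schedule is always in equilibrium.

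Rajagopalan et al. (2009), Shah and Shin (2012) and Ghaderi and Srikant (2010) dispensed with that assumption. Their floor makes *every* weight change slowly, so that the schedule tracks its Gibbs law in total variation. Shah, Shin and Tetali (2011) avoided messages with a different protocol, in which nodes learn a floor by observing their neighbours.

For polynomial fugacities, Ghaderi, Borst and Whiting (2014) proved instability of superlinear rules on a six-node graph. They suggested that larger graphs should defeat smaller exponents. Castiel et al. (2021) studied heavy traffic on complete graphs. Castiel (2024) obtained fluid limits on general graphs up to the first time a fluid queue empties. Bouman, Borst and van Leeuwaarden (2014) gave lower bounds on delay.

Several of our tools have close precedents. Comparison with parameters frozen over a window is used by Wu et al. (2020) and Panda and Bhatnagar (2024). Theorem 1 is a finite-time analogue, for history-dependent rates, of the entrywise perturbation bound of O'Cinneide (1993). Proposition 2 uses Fourier–Motzkin elimination and is in the spirit of the sign-preserving rounding of Frank and Tardos (1987). Theorem 4 uses capture by an inefficient schedule, the mechanism identified by Ghaderi et al. (2014).

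## 3 Preliminaries

### 3.1 The Network Model

We use the model of Rajagopalan et al. (2009) and Shah and Shin (2012). Let $G$ be a graph on $N$ nodes, and let $\mathcal I\subset\{0,1\}^N$ be its independent sets. The schedule at time $t\ge0$ is $\sigma(t)\in\mathcal I$. At each integer time $n\ge1$, node $i$ receives $A_i(n)\sim\mathrm{Bernoulli}(\lambda_i)$ units of work, independently of everything else. Its backlog is

$$Q_i(t)=Q_i(0)+\sum_{1\le n\le t}A_i(n)-\int_0^t\sigma_i(s)\mathbf 1\{Q_i(s)>0\}\,ds .$$

In particular, $\|Q(n+1)-Q(n)\|_\infty\le1$.

### 3.2 The Objective and Its Lagrangian Interpretation

The capacity region is $\Lambda=\operatorname{conv}\mathcal I$. Put $h(u)=\max_{\rho\in\mathcal I}\langle u,\rho\rangle$.

Under the algorithm below, $(Q(n),\sigma(n))$ is a Markov chain. We call it *stable* if, from every state, the first time $n\ge1$ at which it visits the empty state $o=(0,\emptyset)$ has finite mean. This implies positive Harris recurrence. The algorithm is *throughput optimal on $G$* if it is stable for every $\lambda\in(1-\epsilon)\Lambda$ and every $\epsilon\in(0,1)$.

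For fixed weights $u$, the schedule has stationary law proportional to $e^{\langle u,\sigma\rangle}$. This law maximises entropy plus $\sum_iu_i(\mathbb E\sigma_i-\lambda_i)$. The weight $f(Q_i)$ is therefore a multiplier for the constraint $\mathbb E\sigma_i\ge\lambda_i$, updated with step size about $f'(Q_i)$. A short queue has a large step size and can move faster than the schedule mixes.

### 3.3 The Queue-Based CSMA Algorithm

> **Algorithm 1: Local queue-based CSMA at node $i$**
>
> 1. **Input:** a weight function $f$ and an independent Poisson clock of rate 1.
> 2. **For** each tick of the clock, at time $t$:
> 3. &emsp;Set $W_i(t)=f(Q_i(\lfloor t\rfloor))$ and draw a uniform mark $U\in[0,1]$.
> 4. &emsp;If a neighbour is active, or $U\le1/(1+e^{W_i(t)})$, set $\sigma_i=0$.
> 5. &emsp;Otherwise set $\sigma_i=1$.

The fugacity is $w=e^f$.

## 4 Finite-Time Bounds and Stability Results

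This section states the positive results. Complete proofs are in the appendix.

### 4.1 Assumptions and Basic Results

Set

$$\delta=2^{-2^N},\qquad a_N=\frac{\delta}{N2^{N+4}} .$$

**Assumption 1.** The function $f:[0,\infty)\to[0,\infty)$ is continuously differentiable, nondecreasing and unbounded.

**Assumption 2.** $\limsup_{x\to\infty}xf'(x)<a_N$.

Both assumptions are in force throughout Section 4.

**Proposition 1.** For $0\le x\le x'$,

$$f'(x)\le\frac C{1+x},\qquad f(x')-f(x)\le a_N\log\frac{1+x'}{1+x}+C. \tag{1}$$

In particular, if $F\ge0$ and $f(x')-f(x)\ge\delta F$, then $1+x\le Ce^{-F}(1+x')$.

*Proof.* The function $(1+x)f'(x)$ is continuous, and it is at most $a_N$ outside a bounded interval. Integration gives (1). The last claim follows from $\delta/a_N\ge1$. ∎

The next result rounds a vector one coordinate at a time, turning approximate inequalities into exact ones.

**Proposition 2.** For $1\le k\le N$, let $\mathcal B_k=\{\beta\in[0,1]^k:\beta_1=1\}$. There are Lipschitz functions $\psi_k:\mathcal B_k\to[0,1]$, with $\psi_1=1$, such that for all $k$, all $\beta\in\mathcal B_k$ and all $v\in\{-1,0,1\}^k$,

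$$\langle v,\beta\rangle\ge-\delta\quad\Longrightarrow\quad\sum_{j\le k}v_j\,\psi_j(\beta_1,\dots,\beta_j)\ge0 .$$

If the weights are rounded from slowest to fastest, the resulting prices are almost the gradient of a potential.

**Proposition 3.** There are $R_0<\infty$ and maps $\Phi:\mathbb R_+^N\to\mathbb R_+$ and $y:\mathbb R_+^N\to[0,1]^N$ such that $|q|/(3N)\le\Phi(q)\le|q|$ for all $q$. Moreover, for $|q|\ge R_0$ and $F=f(|q|)$:

(i) $\max_iy_i(q)=1$.

(ii) If $v\in\{-1,0,1\}^N$ and $\langle v,f(q)\rangle\ge-\delta F/2$, then $\langle v,y(q)\rangle\ge0$.

(iii) If $q'\in\mathbb R_+^N$ and $\|q'-q\|_\infty\le1$, then $|\Phi(q')-\Phi(q)-\langle y(q),q'-q\rangle|\le Ce^{-F}$.

### 4.2 Results for Algorithm 1

#### 4.2.1 The schedule

The first bound places no limit on how fast the weights change.

**Theorem 1.** Let $u\in[0,F]^N$, $\eta\ge0$ and $T\ge e^{NF}$. Run Algorithm 1 with any nonnegative, non-anticipating weights satisfying $\|W(t)-u\|_\infty\le\eta$ on $[0,T]$. Then, for every initial schedule and every $\rho\in\mathcal I$,

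$$\frac1T\,\mathbb E\int_0^T\mathbf 1\{\sigma(t)=\rho\}\,dt\le(2e^\eta)^{2^{N+1}}\,e^{\langle u,\rho\rangle-h(u)} .$$

#### 4.2.2 The queues

**Theorem 2.** Let $\lambda\in(1-\epsilon)\Lambda$. Start from any schedule and from $Q(0)=q$ with $|q|$ large. Put $F=f(|q|)$ and $T=\lceil e^{NF}\rceil$. Then

$$\frac{\mathbb E\,\Phi(Q(T))-\Phi(q)}{T}\le-\epsilon+Ce^{-\delta F/8}.$$

#### 4.2.3 Throughput optimality and mean backlog

**Theorem 3.** Algorithm 1 is throughput optimal on every graph with $N$ nodes. There is $C_1=C_1(N,f)$ such that, for $\lambda\in(1-\epsilon)\Lambda$, the stationary backlog satisfies

$$\mathbb E|Q|\le\frac{CR_\epsilon}{\epsilon},\qquad\text{where } R_\epsilon=\min\{x\ge0:\ w(x)\ge C_1\epsilon^{-8/\delta}\}.$$

Substituting particular weight functions gives the following.

**Corollary 1.**

(a) If $xf'(x)\to0$, Algorithm 1 is throughput optimal on every finite graph. The case $f(x)=\log\log(x+e)$ is the conjecture of Rajagopalan, Shah and Shin.

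(b) If $w(x)=(1+x)^a$ with $0<a<a_N$, Algorithm 1 is throughput optimal on every graph with $N$ nodes, and $\mathbb E|Q|=O(\epsilon^{-1-8/(\delta a)})$.

**Remark 1.** A polynomial backlog bound fails for subpolynomial $w$, by a balance argument like that of Bouman et al. (2014). Let $i,j$ be adjacent, with $\lambda_i=\lambda_j=(1-\epsilon)/2\ge1/4$. Both are silent for a fraction of time at most $\epsilon$, so $i$ switches on at long-run rate at most $\epsilon$. By Markov's inequality, $i$ is active with $Q_i(\lfloor t\rfloor)\le8\,\mathbb E|Q|$ for a fraction of time at least $1/8$. It switches on and off at the same rate, so $1+w(8\,\mathbb E|Q|)\ge1/(8\epsilon)$.

### 4.3 Proof Sketch for Theorems 1–3

Theorem 1 follows by balancing the flow of the schedule across cuts of $\mathcal I$. Over a window of length $e^{NF}$, even the fastest weight moves by at most $Na_NF+C$. The schedule therefore spends almost all of the window within $\delta F/4$ of the maximum weight.

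With the usual potential $\sum_i\int_0^{q_i}f$, this error would give stability only at a fixed distance from capacity. Under the rounded prices $y$, however, all these schedules have exactly maximum weight. The rounding makes each price depend on longer queues, and their movement costs only a ratio of step sizes. This gives Theorem 2. Theorem 3 follows from the drift of $\Phi^2$.

## 5 An Unstable Network

Let $G_m$ consist of a triangle $\{0,1,2\}$ and two further sets $B_1,B_2$ of $m$ nodes each. Every node of $B_k$ is adjacent to $0$ and $k$, and there are no other edges. The independent sets $\{0\}$, $\{1\}\cup B_2$ and $\{2\}\cup B_1$ partition the nodes. Hence the rates $\lambda_i=(1-\epsilon)/3$ lie in $(1-\epsilon)\Lambda$.

**Theorem 4.** Suppose that Assumption 1 holds and $\liminf_{x\to\infty}w(x)/x^{1/m}>0$. For all sufficiently small $\epsilon>0$, the chain on $G_m$ with these rates has no invariant probability measure.

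**Corollary 2.** Suppose that Assumption 1 holds and $a=\lim_{x\to\infty}xf'(x)$ exists in $[0,\infty]$. Algorithm 1 is throughput optimal on all finite graphs if and only if $a=0$.

*Proof.* If $a=0$, apply Corollary 1(a). Otherwise choose $m$ with $1/m<a$. Then $w(x)\ge x^{1/m}$ for large $x$, and Theorem 4 applies. ∎

## 6 Conclusions

In the collision-free model considered here, a node needs only its own backlog and carrier sensing to achieve full throughput. Subpolynomial fugacities work on all graphs at once. On each fixed graph, polynomial fugacities of small degree also work and give polynomial backlog.

We have not determined the best exponent. For $N\ge5$, the threshold below which every exponent works on all $N$-node graphs lies between $a_N$ and $1/\lfloor(N-3)/2\rfloor$. The lower end is doubly exponentially small in $N$.

# Appendix

## A Preliminaries

### A.1 Proof of Proposition 2

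Define

$$H_k=2^{2^{N-k}-1},\qquad\delta_1=\tfrac12,\qquad\delta_k=\frac{\delta_{k-1}}{3H_k}\quad(2\le k\le N).$$

Then $H_N=1$, $H_{k-1}=2H_k^2$, and $\delta_k\ge2^{-(2^{N-1}+N-1)}\ge\delta$. We construct $\psi_k$ inductively so that the following stronger statement holds.

**(P$_k$)** If $\beta\in\mathcal B_k$, $v\in\mathbb Z^k$, $\|v\|_\infty\le H_k$ and $\langle v,\beta\rangle\ge-\delta_k$, then $\sum_{j\le k}v_j\psi_j\ge0$.

Statement (P$_1$) holds with $\psi_1=1$, because an integer that is at least $-1/2$ is nonnegative.

Let $k\ge2$. For an integer vector $v$ with $v_k\ne0$, put

$$\ell_v=-\frac1{v_k}\sum_{j<k}v_j\psi_j .$$

Let $\chi$ equal $0$ on $(-\infty,-2\delta_k]$, equal $1$ on $[-\delta_k,\infty)$, and be linear in between. Define

$$\psi_k(\beta)=\max\Big\{\chi(\langle b,\beta\rangle)\max(\ell_b,0):\ b\in\mathbb Z^k,\ \|b\|_\infty\le H_k,\ b_k>0\Big\}.$$

This is a finite maximum of products of bounded, nonnegative Lipschitz functions. Hence it is nonnegative and Lipschitz.

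Take $v$ as in (P$_k$). There are three cases.

*Case $v_k=0$.* The claim follows from (P$_{k-1}$).

*Case $v_k>0$.* The term $b=v$ gives $\psi_k\ge\ell_v$, which is the claim.

*Case $v_k<0$.* We must show that $\psi_k\le\ell_v$. Take any $b$ in the maximum with $\langle b,\beta\rangle\ge-2\delta_k$, and set $v'=b_kv+|v_k|b$. Then

$$v'_k=0,\qquad\|v'\|_\infty\le2H_k^2=H_{k-1},\qquad\langle v',\beta\rangle\ge-3H_k\delta_k=-\delta_{k-1}.$$

By (P$_{k-1}$),

$$0\le\sum_{j<k}v'_j\psi_j=b_k|v_k|(\ell_v-\ell_b).$$

Thus $\ell_b\le\ell_v$. The choice $b=e_k$ is allowed because $\beta_k\ge0$, and it gives $\ell_v\ge0$. The terms with $\langle b,\beta\rangle<-2\delta_k$ vanish. Every term of the maximum is therefore at most $\ell_v$.

This proves (P$_k$). Taking $v=e_1-e_k$ gives $\psi_k\le1$. ∎

### A.2 Proof of Proposition 3

*Construction.* Let $|q|$ be large. Label the nodes so that $q_1\ge\dots\ge q_N$, breaking ties by a fixed rule. Define

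$$z_k=\sum_{j\ge k}q_j,\qquad F=f(z_1)\ge1,\qquad\beta_k=\frac{f(z_k)}F,\qquad y_k=\psi_k(\beta_1,\dots,\beta_k).$$

For $k\ge2$ and $s\ge0$, let

$$D_k(z,s)=\psi_{k-1}(\beta_1,\dots,\beta_{k-1})-\psi_k\Big(\beta_1,\dots,\beta_{k-1},\frac{f(s\wedge z_{k-1})}F\Big).$$

Thus $D_k(z,z_k)=y_{k-1}-y_k$. Set

$$\Phi(q)=z_1-\sum_{k=2}^N\int_0^{z_k}D_k(z,s)\,ds .$$

Apply Proposition 2 with $v=\pm(e_{k-1}-e_k)$. It shows that $D_k\ge0$, and that $D_k(z,s)=0$ unless $f(z_{k-1})-f(s)>\delta F$. By Proposition 1,

$$D_k(z,s)\ne0\quad\Longrightarrow\quad1+s\le Ce^{-F}(1+z_{k-1}). \tag{2}$$

*Parts (i) and (ii).* Part (i) holds because $y_1=1$. Since $q_k\le z_k\le Nq_k$, (1) gives $|F\beta_k-f(q_k)|\le C$. The hypothesis of (ii) therefore implies $\langle v,\beta\rangle\ge-\delta/2-C/F\ge-\delta$. Proposition 2 gives the conclusion.

*Part (iii).* Let $z'$ and $F'$ be the corresponding quantities for $q'$, sorted in its own order. The number $z_k$ is the smallest sum of $N-k+1$ coordinates of $q$, so $|z_k'-z_k|\le N$. The change in the $k$th integral is

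$$\underbrace{\int_0^{z_k'}\big(D_k(z',s)-D_k(z,s)\big)ds}_{I_1}+\underbrace{\int_{z_k}^{z_k'}\big(D_k(z,s)-D_k(z,z_k)\big)ds}_{I_2}+(y_{k-1}-y_k)(z_k'-z_k).$$

The term $I_1$ accounts for the movement of the slower variables. By (1),

$$|f(z_j')-f(z_j)|\le\frac C{1+z_{k-1}}\qquad(j<k).$$

This includes $|F'-F|$, and the same bound holds for the change in $f(s\wedge z_{k-1})=f(s)\wedge f(z_{k-1})$. The functions $\psi_j$ are Lipschitz and $F,F'\ge1$, so the integrand of $I_1$ is at most $C/(1+z_{k-1})$ in absolute value. By (2), applied to both $z$ and $z'$, it vanishes outside an interval of length $Ce^{-F}(1+z_{k-1})$. Hence $|I_1|\le Ce^{-F}$.

For $I_2$, suppose first that $f(z_k+N)\le\delta F$. Proposition 2 with $v=-e_k$ shows that the $\psi_k$ term of $D_k$ vanishes throughout the range of integration. Then $I_2=0$. Otherwise (1) gives $1+z_k\ge ce^F$, and so $|I_2|\le C/(1+z_k)\le Ce^{-F}$.

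Combining these bounds,

$$\Phi(q')-\Phi(q)=(z_1'-z_1)-\sum_{k=2}^N(y_{k-1}-y_k)(z_k'-z_k)+O(e^{-F}). \tag{3}$$

Suppose that $y_{k-1}\ne y_k$. For large $F$, (2) gives $1+z_{k-1}\ge4(1+z_k)$, and therefore

$$q_{k-1}=z_{k-1}-z_k\ge q_k+3 .$$

The nodes $k,\dots,N$ then also carry the $N-k+1$ smallest coordinates of $q'$. Thus $z'_k-z_k=\sum_{j\ge k}(q_j'-q_j)$, in the labelling of $q$. The same identity always holds for $k=1$. After substitution in (3), the coefficient of $q'_j-q_j$ is

$$1-\sum_{k=2}^j(y_{k-1}-y_k)=y_j .$$

This proves (iii).

*Size of $\Phi$.* Since $0\le D_k\le1$, we have $-N|q|\le\Phi(q)\le|q|$. Move outward along the ray through $q$ in steps $q/|q|$. A largest coordinate always has price 1. By (iii), each step outside a fixed bounded set increases $\Phi$ by at least $1/(2N)$. Hence $\Phi(q)\ge|q|/(2N)-C\ge|q|/(3N)$ for large $|q|$.

On the remaining bounded set, define $\Phi(q)=|q|$ and $y(q)=0$. Choose $R_0$ so large that no pair $q,q'$ in (iii) meets that set. ∎

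## B Proof of Theorems

### B.1 Proof of Theorem 1

Let $\nu(\rho)$ denote the left side of the bound, and put

$$\kappa=2e^\eta,\qquad p(\rho)=e^{\langle u,\rho\rangle-h(u)}\in[e^{-NF},1],\qquad r(\rho)=\frac{\nu(\rho)}{p(\rho)}.$$

Join $\rho$ to $\rho+e_i$ whenever both lie in $\mathcal I$, and give this edge conductance $p(\rho)$. The resulting graph is connected, since every schedule can be reduced to the empty one.

Because $W_i\ge0$, the rate of the jump from $\rho$ to $\rho+e_i$ lies in $[1/2,1]$. The rate of the reverse jump is $1/(1+e^{W_i})$, which lies in $[e^{-u_i}/\kappa,\kappa e^{-u_i}]$. Also $p(\rho+e_i)e^{-u_i}=p(\rho)$.

An expected number of jumps equals the expected integral of the jump rate. So, for an edge of conductance $g$ and either endpoint $\rho'$, the expected number of jumps out of $\rho'$ along that edge during $[0,T]$ lies in

$$\big[\,Tg\,r(\rho')/\kappa,\ \ \kappa Tg\,r(\rho')\,\big].$$

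Order the $n\le2^N$ schedules so that $r_1\ge\dots\ge r_n$. For $k<n$, let $g_k\ge e^{-NF}$ be the total conductance between the first $k$ schedules and the rest. On every sample path, the numbers of crossings of this cut in the two directions differ by at most one. Therefore

$$Tg_kr_k/\kappa\le\kappa Tg_kr_{k+1}+1 .$$

Since $Tg_k\ge1$, we get $r_k\le\kappa^2r_{k+1}+\kappa$. As $\kappa\ge2$, this implies $1+r_k\le\kappa^2(1+r_{k+1})$.

A maximum-weight schedule has $p=1$, so $r_n\le1$. It follows that $r_1\le2\kappa^{2(n-1)}\le\kappa^{2^{N+1}}$. ∎

### B.2 Proof of Theorem 2

Write $R=|q|$, $u=f(q)$, $F_n=f(|Q(n)|)$ and $y^n=y(Q(n))$. By (1), $T\le C\sqrt R$. For large $R$ and $0\le n\le T$, we thus have

$$R/2\le|Q(n)|\le2R,\qquad|F_n-F|\le C. \tag{4}$$

Each backlog moves by at most $T$ during the window. Another application of (1) gives

$$\|f(Q(n))-u\|_\infty\le a_N\log(1+T)+C\le\eta,\qquad\text{where }\eta=Na_NF+O(1). \tag{5}$$

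Define the set of nearly optimal schedules

$$\mathcal G=\{\rho\in\mathcal I:\langle u,\rho\rangle\ge h(u)-\delta F/4\}.$$

The proof uses two lemmas.

**Lemma 1.** $\displaystyle\mathbb E\int_0^T\mathbf 1\{\sigma(t)\notin\mathcal G\}\,dt\le CTe^{-\delta F/8}$.

*Proof.* Theorem 1 applies by (5). Since $2^{N+1}Na_N=\delta/8$, its prefactor is at most $Ce^{\delta F/8}$. Each of the at most $2^N$ schedules outside $\mathcal G$ has $e^{\langle u,\rho\rangle-h(u)}\le e^{-\delta F/4}$. ∎

**Lemma 2.** For large $R$ and $n\le T$, every $\rho\in\mathcal G$ satisfies $\langle y^n,\rho\rangle=h(y^n)$. Moreover, $y_i^n=0$ whenever $Q_i(n)\le1$.

*Proof.* Let $\rho'\in\mathcal I$. By (4), (5) and $N^2a_N\le\delta/32$,

$$\langle\rho-\rho',f(Q(n))\rangle\ge-\frac{\delta F}4-N\eta\ge-\frac{\delta F_n}2 .$$

Proposition 3(ii) gives $\langle\rho-\rho',y^n\rangle\ge0$. For the second claim, apply Proposition 3(ii) with $v=-e_i$, using $f(1)\le\delta F_n/2$. ∎

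*Proof of Theorem 2.* Let $\mathcal F_n$ be the history up to time $n$, and let $\zeta_n$ be the time spent outside $\mathcal G$ during $[n,n+1)$. By Lemma 2, a queue with positive price cannot empty during this slot. Proposition 3(iii) and Lemma 2 now give

$$
\begin{aligned}
\mathbb E[\Phi(Q(n+1))-\Phi(Q(n))\mid\mathcal F_n]
&\le\langle y^n,\lambda\rangle-\mathbb E\Big[\int_n^{n+1}\langle y^n,\sigma(t)\rangle\,dt\,\Big|\,\mathcal F_n\Big]+Ce^{-F}\\
&\le(1-\epsilon)h(y^n)-h(y^n)\big(1-\mathbb E[\zeta_n\mid\mathcal F_n]\big)+Ce^{-F}.
\end{aligned}
$$

Singletons are independent sets, so $1\le h(y^n)\le N$ by Proposition 3(i). The right side is therefore at most

$$-\epsilon+N\,\mathbb E[\zeta_n\mid\mathcal F_n]+Ce^{-F}.$$

Sum over $n<T$ and apply Lemma 1. ∎

### B.3 Proof of Theorem 3

Divide time into blocks. A block starting at backlog $q$ has length $T=\lceil w(|q|)^N\rceil$ if $|q|\ge R_\epsilon$, and length $T=1$ otherwise. Let $V=\Phi^2$.

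**Lemma 3.** If $C_1$ is large enough, every block satisfies

$$\mathbb E\,V(Q(T))-V(q)\le-\frac\epsilon{12N}\,\mathbb E\sum_{n<T}|Q(n)|+CR_\epsilon\mathbf 1\{|q|<R_\epsilon\}. \tag{6}$$

*Proof.* Taking $C_1$ large makes $R_\epsilon$ large, uniformly in $\epsilon$. By Proposition 3, $\Phi$ changes by at most $C$ in any slot. Together with $\Phi(q)\le|q|$, this proves (6) when $|q|<R_\epsilon$.

Now let $R=|q|\ge R_\epsilon$. For large $C_1$, the right side of Theorem 2 is at most $-\epsilon/2$. Since $\Phi(q)\ge R/(3N)$,

$$\mathbb E\,V(Q(T))-V(q)\le-\frac{\epsilon TR}{3N}+CT^2 .$$

By (1), both $T$ and $w(R)$ are at most $C\sqrt R$. Hence $T/R\le C/w(R)\le C\epsilon/C_1$. For large $C_1$, the last display is therefore at most $-\epsilon TR/(6N)$. Finally, $\sum_{n<T}|Q(n)|\le2RT$ by (4). ∎

*Proof of Theorem 3.* Let $\mathcal K$ be the set of states with $|q|<R_\epsilon$. Sum (6) over blocks until one starts in $\mathcal K$. Since $V\ge0$ and $|Q(n)|\ge1$ during these blocks, the mean time to reach $\mathcal K$ from backlog $q$ is at most $12N|q|^2/\epsilon$.

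From a state in $\mathcal K$, consider the following event, during which there are no arrivals. In the first slot, every node ticks once and becomes silent. Then each node in turn switches on during one slot, stays on for $\lceil R_\epsilon\rceil$ slots, and switches off during one further slot. No other ticks occur.

This event takes a fixed number of slots and ends at $o$. Its probability is bounded below uniformly over $\mathcal K$, because $\lambda_i<1$ and the weights involved are bounded. If the attempt fails, the backlog at its end is bounded, so the mean time to re-enter $\mathcal K$ is bounded too. Repeated attempts reach $o$ in finite mean time from every state. The chain is therefore stable.

For the backlog bound, sum (6) over the blocks that start before time $n$. There are at most $n$ of them, so

$$\frac\epsilon{12N}\sum_{k<n}\mathbb E|Q(k)|\le V(Q(0))+CR_\epsilon n .$$

Divide by $n$. The ergodic theorem and Fatou's lemma bound the stationary mean by $CR_\epsilon/\epsilon$. ∎

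### B.4 Proof of Theorem 4

Let $\epsilon\le1/10$, so that $\lambda_i\ge3/10$. Start at $o$, and let $\tau$ be the first integer return time to $o$.

Suppose that an invariant probability measure exists. The emptying event of Section B.3 shows that $o$ is reached with positive probability from every state. The invariant measure therefore charges $o$, and Kac's formula gives $\mathbb E\tau<\infty$.

Let $[s_j,s_j+t_j)$ be the successive maximal activity periods of node $0$ before $\tau$. Node $0$ is adjacent to every other node, so all nodes are silent at time $s_j+t_j$. Let $J_j$ be the time from $s_j+t_j$ until a triangle node next becomes active, or until $\tau$ if that is earlier.

**Lemma 4.** There is $c>0$, independent of $\epsilon$, such that on $\{s_j<\tau\}$,

$$\mathbb E[J_j\mid\mathcal F_{s_j},t_j]\ge c\,t_j .$$

*Proof.* Write $s=s_j$ and $t=t_j$. Given the history at time $s$, the length $t$ depends only on the clock, marks and arrivals of node $0$. It is thus independent of the subsequent arrivals to $B_1\cup B_2$. All clocks, marks and arrivals after the stopping time $s+t$ are fresh.

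Suppose first that $t\ge t_0$, where $t_0\ge16$ is a large constant. Consider three successive events.

1. Every node of $B_1\cup B_2$ receives at least $t/4$ units during $(s,s+t]$. This interval contains at least $t-1$ arrival times. The event thus has probability at least $1/2$ if $t_0$ is large.

2. During the next unit of time, no triangle node ticks, and every node of $B_1\cup B_2$ ticks exactly once, with a mark above $1/2$. This has probability $e^{-N}4^{-m}$. Since $w\ge1$, it leaves all of $B_1\cup B_2$ active.

3. During the following $\theta t$ units of time, each of $B_1$ and $B_2$ always contains an active node. Here $\theta\le1/16$ is a small constant.

We show that the third event has conditional probability at least $1/2$. Throughout its interval, the backlogs determining the weights in $B_1\cup B_2$ are at least $t/4-1-\theta t\ge t/8$. Call a tick *bad* if its mark is at most $p=1/(1+w(t/8))$.

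While both groups contain an active node, the triangle is blocked, so a node of either group can become silent only at a bad tick. For a group to fall entirely silent, the latest tick of each of its $m$ members in the interval must be bad. The marks are independent of the tick times. The expected number of ticks at which this happens is therefore at most

$$2m\,\theta t\,p^m\le C\theta,$$

because $w(t/8)^m\ge ct$. Choose $\theta$ so that $C\theta\le1/2$.

On the three events, the triangle stays silent and the network stays nonempty for at least $\theta t$ units of time after $s+t$. Hence $J_j\ge\theta t$, which proves the lemma for $t\ge t_0$.

Now suppose that $t<t_0$. With probability at least $\tfrac3{10}e^{-3}$, no triangle node ticks in the next unit of time and node $0$ receives an arrival at the next integer time. On this event, $J_j\ge1\ge t/t_0$. ∎

*Proof of Theorem 4.* All work that arrives by time $\tau$ is served by time $\tau$. Wald's identity gives

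$$\mathbb E\int_0^\tau\sigma_i(t)\,dt\ge\frac{1-\epsilon}3\,\mathbb E\tau\qquad(i=0,1,2).$$

At most one triangle node is active at a time. The expected time before $\tau$ during which the whole triangle is silent is thus at most $\epsilon\,\mathbb E\tau$. The intervals measured by the $J_j$ are disjoint parts of this silent time. By Lemma 4,

$$\epsilon\,\mathbb E\tau\ \ge\ \mathbb E\sum_jJ_j\ \ge\ c\,\mathbb E\sum_jt_j\ =\ c\,\mathbb E\int_0^\tau\sigma_0(t)\,dt\ \ge\ \frac{3c}{10}\,\mathbb E\tau .$$

This is a contradiction when $\epsilon<3c/10$. ∎
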